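# Discrete Splines, Minimal Energy, and Poncelet Polygons

Claude

*Autonomous unpublished manuscript*

### Which Designs Admit a Variational Principle?

**Abstract.** Discrete splines were introduced, on evenly-spaced points, as interpolants of least energy. The discrete splines behind trend filtering are defined on arbitrary designs, and we ask whether they still minimize an energy. For each odd degree $2m-1\ge3$ and $n\ge3m+2$ design points, we prove that they minimize some quadratic form if and only if the design, lifted to a parabola, traces a polygonal line whose sides are tangent to a conic. We also find all designs and weights for which the energy is a Whittaker penalty. On every design, cubic discrete splines come within an absolute constant of the least weighted Whittaker penalty. In high degree no such constant exists, even for nearly even spacing.

## 1 Introduction

A spline of odd degree has two descriptions. It is a piecewise polynomial with smooth joins, and it is the interpolant that minimizes $\int(D^mf)^2$. The second description gives us the smoothing spline (Schoenberg, 1964) and the link with Gaussian processes (Kimeldorf and Wahba, 1970). Discrete splines began with the second description: Mangasarian and Schumaker (1971) obtained them by minimizing norms of $m$th differences on an evenly-spaced grid.

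Tibshirani (2020) developed discrete splines on arbitrary designs from the first description, with divided differences in place of derivatives. This paper asks what becomes of the second.

### 1.1 Motivation

Tibshirani (2020) points out two difficulties with uneven designs. First, discrete splines fit trend filtering exactly, but their relation to its quadratic counterpart, the Bohlmann-Whittaker (BW) filter, is unclear (Section 12.3 there). Up to a constant, the weighted BW penalty proposed in that paper is
$$
E(\theta)=\sum_{r=1}^{n-m}(x_{r+m}-x_r)\,\theta[x_r,\ldots,x_{r+m}]^2. \tag{1}
$$
Second, the usual construction of B-splines needs a symmetry between the argument and the knot of a truncated polynomial, and no such symmetry is apparent for falling factorials (Section 7 there).

We show that the two difficulties have one cause. An energy exists exactly when the symmetry does, and on long enough designs this happens for a six-parameter family that does not depend on the degree.

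### 1.2 Summary

- In Section 2, we recall discrete splines, define Poncelet designs, and discuss earlier work.
- In Section 3, we reduce the existence of an energy to a symmetry of the divided difference matrix.
- In Section 4, we prove that an energy exists precisely on Poncelet designs (Theorem 1).
- In Section 5, we prove the same for the symmetry between argument and knot (Theorem 2), and obtain explicit discrete B-splines.
- In Section 6, we classify the energies of Whittaker type (Theorem 3). From degree five on, the weights in (1) are the only ones that ever work.
- In Section 7, we show that approximate minimality holds on all designs in the cubic case (Theorem 4), and fails in high degree (Theorem 5).

The last three theorems are proved in Appendix A.

### 1.3 Notation

The design is $x_1<\cdots<x_n$ and the degree is $k=2m-1$, where $m\ge2$ and $n>2m$. (For $m=1$, linear interpolation minimizes (1) on every design.) We identify $\theta\in\mathbb R^n$ with a function on the design, and write $\theta[\cdots]$ for its divided differences. The interior indices are $I=\{m+1,\ldots,n-m\}$, and $B$ contains the other $2m$ indices.

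## 2 Background

### 2.1 Discrete splines

For $m\le j\le n-m+1$, define the Newton polynomial centered at $x_j$,
$$
\eta_j(x)=\prod_{|\ell-j|<m}(x-x_\ell).
$$
Up to scale, the nonpolynomial members of the falling factorial basis are $\eta_j(x)1\{x>x_{j+m-1}\}$, $j\in I$. Let $\mathbb A$ be the matrix with rows indexed by $I$ and $(\mathbb A\theta)_i=(-1)^m\theta[x_{i-m},\ldots,x_{i+m}]$. Its nonzero entries are
$$
\mathbb A_{ij}=(-1)^{i-j}\prod_{|\ell-i|\le m,\ \ell\ne j}|x_j-x_\ell|^{-1},\qquad |i-j|\le m. \tag{2}
$$
In the falling factorial expansion of $\theta$, the coefficient of the function centered at $x_j$ is a nonzero multiple of $(\mathbb A\theta)_j$ (Tibshirani, 2020, Section 5.3). So the discrete splines of degree $k$ with knots centered in $T\subseteq I$, evaluated on the design, form the space
$$
\mathcal S_T=\{\theta:(\mathbb A\theta)_i=0\text{ for all }i\in I\setminus T\}.
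$$

### 2.2 Poncelet designs

Call a polynomial $F(x,t)$ *biquadratic* if it has degree at most two in each variable.

**Definition 1.** A design is *Poncelet* if there is a nonzero symmetric biquadratic $F$ with $F(x_i,x_{i+1})=0$ for $i=1,\ldots,n-1$. We write $\alpha(x)$ for the coefficient of $t^2$ in $F(x,t)$.

Such an $F$ is a quadratic in $x+t$ and $-xt$, the slope and intercept of the line through $(x,x^2)$ and $(t,t^2)$. The definition thus says that the chords joining consecutive points $(x_i,x_i^2)$ are tangent to one conic, as in Poncelet's closure theorem.

A design is *Askey-Wilson* if
$$
x_{i+1}+x_{i-1}=\beta x_i+\gamma,\qquad 1<i<n,
$$
for some constants $\beta,\gamma$. This holds exactly when $x_i^2+x_{i+1}^2-\beta x_ix_{i+1}-\gamma(x_i+x_{i+1})$ is independent of $i$, that is, when the design is Poncelet with $\alpha$ a nonzero constant. Examples are $x_i=i$, $i^2$, $q^i$, and the Chebyshev points. Other Poncelet designs include Möbius images of these, and values of the Weierstrass $\wp$ function along an arithmetic progression.

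**Historical remarks.** Askey-Wilson lattices, and summation by parts on them, are classical (Nikiforov, Suslov and Uvarov, 1991; Magnus, 1995). Poncelet designs are the *elliptic grids* that Spiridonov and Zhedanov (2007) studied in rational interpolation. The literature on discrete spline interpolation, such as Lyche (1976), allows uneven knots but takes differences with a fixed step.

The closest geometric results are as follows. Schwartz (2007) found projective maps between a Poncelet polygon and polygons formed by its diagonals. Izosimov (2022) proved a converse for closed convex polygons, using commuting difference operators. Fuchs and Tabachnikov (2009) showed that planar Poncelet polygons with an odd number of vertices are self-dual, and Chavez Caliz (2021) studied self-dual polygons in higher dimensions. In that language, Theorems 1 and 2 classify self-dual open polygons on a rational normal curve of odd degree. We know of no earlier such classification, or of an earlier connection to the minimal property of discrete splines.

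## 3 Energies

Interpolation by discrete splines is well-posed on every design.

**Lemma 1.** *Every principal minor of $\mathbb A_{II}$ is positive. Hence for each $T\subseteq I$ and $y\in\mathbb R^n$, there is a unique $P_Ty\in\mathcal S_T$ that agrees with $y$ on $T\cup B$.*

*Proof.* The signs in (2) do not affect principal minors. Renumber row $i$ as $i-m$. By the recursion for divided differences, $(|\mathbb A_{ij}|)$ is a product of $2m$ matrices with positive entries at $(r,r)$ and $(r,r+1)$, and zeros elsewhere. These factors have nonnegative minors.

Expand the minor with rows $S-m$ and columns $S$ by Cauchy-Binet. Consider the term that keeps the index set fixed in $m$ factors and shifts it by one in each of the others. It is a product of triangular determinants with positive diagonals, so the minor is positive. Taking $S=I\setminus T$ gives the second claim. ∎

**Definition 2.** A quadratic form $\theta^{\mathsf T}\mathbb Q\theta$, with $\mathbb Q$ symmetric, is an *energy* if for all $T\subseteq I$ and $y$, its unique minimizer subject to $\theta=y$ on $T\cup B$ is $P_Ty$.

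The form may depend on the design in any way, but not on $T$.

**Lemma 2.** *A symmetric $\mathbb Q$ defines an energy if and only if $\mathbb Q_{i\cdot}=\lambda_i\mathbb A_{i\cdot}$ for some $\lambda_i>0$, $i\in I$. An energy exists if and only if*
$$
\lambda_i\mathbb A_{ij}=\lambda_j\mathbb A_{ji},\qquad i,j\in I, \tag{3}
$$
*has a positive solution. In this case $\lambda$ is unique up to scale, and $\mathbb Q$ can be chosen positive definite.*

*Proof.* Given an energy, take $T=I\setminus\{i\}$. Then $\mathbb Q_{ii}>0$, and $(\mathbb Q\theta)_i=0$ whenever $(\mathbb A\theta)_i=0$. The two rows are therefore positively proportional. Conversely, if the rows have this form, then $\mathbb Q_{II}$ is positive definite by Lemma 1, and $P_Ty$ satisfies the stationarity conditions.

These rows can be completed to a symmetric matrix exactly when (3) holds. The block $\mathbb Q_{BB}$ is free, and a large multiple of the identity makes $\mathbb Q$ positive definite. Finally, (3) fixes each ratio $\lambda_{i+1}/\lambda_i$. ∎

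**Remark 1.** Smooth nonquadratic energies add nothing. Suppose a $C^2$ function $G$ is minimized by the interpolants, and $\partial_i^2G(0)>0$ for $i\in I$. Then $\partial_iG$ vanishes on the hyperplane $(\mathbb A\theta)_i=0$. Differentiating along it shows that the Hessian of $G$ at zero is an energy.

**Remark 2.** Equation (3) is the familiar compatibility condition for Gaussian conditional autoregressions (Besag, 1974). Our task is to solve it for the design.

## 4 Characterization

**Theorem 1.** *For $m\ge2$ and $n\ge3m+2$, the following are equivalent.*

*(a) Discrete splines of degree $2m-1$ admit an energy.*

*(b) There is a nondegenerate centered Gaussian vector $\theta$ whose conditional mean given $\theta_{T\cup B}$ is $P_T\theta$, for every $T\subseteq I$.*

*(c) The design is Poncelet.*

A Gaussian conditional mean minimizes the quadratic form of the precision matrix, so (a) and (b) are equivalent by Lemma 2. It remains to show that (3) is equivalent to (c).

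### 4.1 Sufficiency

The next lemma is an elementary version of the classical factorization of $\wp(u)-\wp(v)$ into sigma functions. It covers all degenerate cases at once.

**Lemma 3.** *Let the design be Poncelet, with $n\ge6$. After possibly negating $F$, we have $\alpha(x_i)>0$ for $1<i<n$. Set $\tau_1=\tau_2=1$ and $\tau_{i-1}\tau_{i+1}=\alpha(x_i)\tau_i^2$. Then there are positive numbers $f_3,\ldots,f_{2n-1}$ and $g_1,\ldots,g_{n-1}$ with*
$$
x_j-x_i=\frac{f_{i+j}\,g_{j-i}}{\tau_i\tau_j},\qquad i<j. \tag{4}
$$

*Proof.* For $1<i<n$, the polynomial $F(x_i,\cdot)$ vanishes at $x_{i\pm1}$, so $F(x_i,t)=\alpha(x_i)(t-x_{i-1})(t-x_{i+1})$. By symmetry,
$$
\alpha(x_i)(x_j-x_{i-1})(x_j-x_{i+1})=\alpha(x_j)(x_i-x_{j-1})(x_i-x_{j+1}). \tag{5}
$$
For $|i-j|\ge2$, both products of differences are positive. Such pairs connect all of $2,\ldots,n-1$, so the $\alpha(x_i)$ have a common sign. They are not zero, since $F\ne0$.

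Put $u_{ij}=\tau_i\tau_j(x_j-x_i)$. Then (5) reads $u_{i-1,j}u_{i+1,j}=u_{i,j-1}u_{i,j+1}$. Thus, for $1<i<j<n$, the ratio $u_{i-1,j+1}/u_{ij}$ depends only on $r=j-i$. Call it $g_{r+2}/g_r$, starting from $g_1=g_2=1$. With $f_{2i+1}=u_{i,i+1}$ and $f_{2i}=u_{i-1,i+1}$, induction on $j-i$ gives (4). ∎

Substituting (4) into (2), for $i,j\in I$ with $|i-j|\le m$ we get
$$
|\mathbb A_{ij}|=\frac{f_{2j}\,\tau_j^{2m-1}\prod_{|\ell-i|\le m}\tau_\ell}{\prod_{|s-i-j|\le m}f_s\ \prod_{r=1}^{m+i-j}g_r\ \prod_{r=1}^{m+j-i}g_r}.
$$
The denominator is symmetric in $i,j$. Hence $\lambda_i=f_{2i}\tau_i^{2m-1}/\prod_{|\ell-i|\le m}\tau_\ell$ solves (3), and (c) implies (a). After multiplying by $g_{2m}$, we can write this solution as
$$
\lambda_i=\frac{x_{i+m}-x_{i-m}}{c_i},\qquad c_i=\prod_{r=1}^{m-1}\frac{\tau_{i-r}\tau_{i+r}}{\tau_i^2}. \tag{6}
$$

### 4.2 Necessity

We use the standard representation of chords of a conic by unit vectors in Minkowski space. For $p<q$ and $u,u'\in\mathbb R^3$, define
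$$
v(p,q)=\frac{(1,\ p+q,\ pq)}{q-p},\qquad \langle u,u'\rangle=u_2u_2'-2u_1u_3'-2u_3u_1'.
$$
Expanding shows that $\kappa=\langle v(p,q),v(r,s)\rangle$ satisfies
$$
\kappa-1=-\frac{2(p-r)(q-s)}{(q-p)(s-r)},\qquad \kappa+1=-\frac{2(p-s)(q-r)}{(q-p)(s-r)}. \tag{7}
$$
So $\kappa=1$ exactly when the two intervals share a left or a right endpoint, and $\kappa=-1$ exactly when one ends where the other begins.

Assume (3). Let $J=\{m+1,\ldots,n-m-1\}$, which has at least three elements. Define the sides and long diagonals
$$
a_i=v(x_i,x_{i+1}),\quad 1\le i<n,\qquad\qquad b_i=v(x_{i-m},x_{i+m+1}),\quad i\in J.
$$

**Cross ratios.** For $i,j\in J$ with $|i-j|<m$, equations (2) and (7) give
$$
\frac{\mathbb A_{i+1,j}\mathbb A_{i,j+1}}{\mathbb A_{ij}\mathbb A_{i+1,j+1}}
=\frac{(x_j-x_{i-m})(x_{j+1}-x_{i+m+1})}{(x_j-x_{i+m+1})(x_{j+1}-x_{i-m})}
=\frac{\langle a_j,b_i\rangle-1}{\langle a_j,b_i\rangle+1}.
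$$
The left side is unchanged by row scaling, so by (3) it is symmetric in $i,j$. Therefore
$$
\langle a_j,b_i\rangle=\langle a_i,b_j\rangle. \tag{8}
$$
By (7), both sides of (8) equal $1$ when $|i-j|=m$, and both equal $-1$ when $|i-j|=m+1$. As $m\ge2$, equation (8) holds whenever $|i-j|\le3$.

**A linear map.** Any three consecutive sides form a basis, since their Gram determinant is $-(\langle a_{i-1},a_{i+1}\rangle-1)^2\ne0$. Define $\mathbb M$ by $\mathbb Ma_i=b_i$ for the first three $i\in J$. By (8), it is self-adjoint for $\langle\cdot,\cdot\rangle$.

Suppose $i\in J$ and $\mathbb Ma_j=b_j$ for $j=i-3,i-2,i-1$. For these $j$,
$$
\langle\mathbb Ma_i,a_j\rangle=\langle a_i,b_j\rangle=\langle b_i,a_j\rangle.
$$
By induction, $\mathbb Ma_i=b_i$ for all $i\in J$.

**The conic.** Consider the quadratic form
$$
\Phi(u)=\langle\mathbb Mu,\mathbb Mu\rangle-\langle u,u\rangle.
$$
It is nonzero, because $\langle b_i,b_{i+1}\rangle\ne-1=\langle a_i,a_{i+1}\rangle$. It vanishes at $a_i$ for $i\in J$, because $a_i$ and $b_i$ are unit vectors.

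For the remaining sides, take $i,i+1\in J$, and let $u$ be either $a_{i-m}$ or $-a_{i+m+1}$. By (7), $\langle u,b_i\rangle=1$ and $\langle u,b_{i+1}\rangle=-1$. By self-adjointness, $\mathbb Mu-a_i$ is orthogonal to $a_i$ and $a_{i+1}$. The orthogonal complement of these two vectors is spanned by the null vector $a_i+a_{i+1}$. Hence $\langle\mathbb Mu,\mathbb Mu\rangle=1$, and $\Phi(u)=0$.

This covers the sides numbered $1,\ldots,n-2m-2$ and $2m+2,\ldots,n-1$. Since $n\ge3m+2$, these and $J$ include every side. The design is therefore Poncelet, with $F(x,t)=\Phi(1,x+t,xt)$. This proves Theorem 1. ∎

**Remark 3.** The threshold $3m+2$ is sharp for every $m\ge3$. Take $n=3m+1$, with $x_i=i-1$ for $i\le m$, $x_i=i$ for $i\in I$, and $x_i=i+1$ for $i\ge2m+2$. For $i,j\in I$, the entry $|\mathbb A_{ij}|$ is a function of $j$ divided by $(m+1+i-j)!\,(m+1+j-i)!$, so (3) holds. If the design were Poncelet, five unit gaps would force $F(x,x+1)\equiv0$, and hence $F\propto(x-t)^2-1$. This does not vanish at the gaps of length two.

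**Remark 4.** Symmetric biquadratics form a six-dimensional space. So any seven consecutive points of a Poncelet design satisfy a determinant equation, which fails at $0,1,2,3,4,5,7$. A design of $n\ge3m+2$ points drawn from a density thus almost surely has no energy.

## 5 Discrete B-splines

On a Poncelet design there is an exact analog of the kernel $(x-t)^k$.

**Lemma 4.** *Let the design be Poncelet, with $n\ge6$. There are symmetric biquadratics $F_1=F,F_2,\ldots,F_{m-1}$ with*
$$
F_r(x,x_j)=\frac{\tau_{j-r}\tau_{j+r}}{\tau_j^2}(x-x_{j-r})(x-x_{j+r}),\qquad r<j\le n-r. \tag{9}
$$
*Hence $R(x,t)=(x-t)\prod_{r<m}F_r(x,t)$ is antisymmetric, has degree at most $k$ in each variable, and satisfies $R(x,x_j)=c_j\eta_j(x)$, with $c_j$ as in (6).*

*Proof.* Put $g_0=0$ and $g_{-r}=-g_r$. By (4), the right side of (9) at $x=x_i$ equals
$$
f_{i+j-r}\,f_{i+j+r}\,g_{i-j-r}\,g_{i-j+r}/(\tau_i\tau_j)^2,
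$$
which is symmetric in $i,j\in\{r+1,\ldots,n-r\}$. A symmetric matrix whose columns are evaluations of quadratics has the form $\mathbb V\mathbb G\mathbb V^{\mathsf T}$, where $\mathbb V$ has rows $(1,x_i,x_i^2)$ and $\mathbb G$ is symmetric. Take $F_r$ to have coefficient matrix $\mathbb G$. ∎

For any $j_0<\cdots<j_{2m}$ in $I$, we can now define a discrete B-spline in the classical way:
$$
N(x)=\sum_{a=0}^{2m}\frac{c_{j_a}\eta_{j_a}(x)\,1\{x>x_{j_a+m-1}\}}{\prod_{b\ne a}(x_{j_a}-x_{j_b})}.
$$
It vanishes to the left of its first knot. To the right of its last knot it is a divided difference of order $2m$ of $R(x,\cdot)$, so it vanishes there too. The symmetry behind this construction occurs on no other long designs.

**Theorem 2.** *Let $m\ge2$ and $n\ge4m+4$. There are nonzero $c_j$ with $c_j\eta_j(x_i)=-c_i\eta_i(x_j)$ for all $m\le i,j\le n-m+1$ if and only if the design is Poncelet.*

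*Proof.* Lemma 4 gives one direction. For the other, define $J$ and $b_i$ as in Section 4.2, with $m-1$ in place of $m$. We have $\eta_{i+1}(x)/\eta_i(x)=(x-x_{i+m})/(x-x_{i-m+1})$. Taking cross ratios of the matrix $(c_i\eta_i(x_j))$ therefore gives (8) for $|i-j|>m$. By (7), it also holds for $|i-j|=m-1,m$.

Renumber $J$ as $1,\ldots,L$, where $L\ge2m+5$. Define $\mathbb M$ by $\mathbb Ma_i=b_i$ for $i=1,2,3$, and let $\mathbb M^*$ be its adjoint. Testing against the first three sides gives $b_i=\mathbb M^*a_i$ for $i\ge m+2$. Testing against the last three then gives $b_i=\mathbb Ma_i$ for $i\le L-m-1$. These ranges share three consecutive indices, so $\mathbb M=\mathbb M^*$ and $\mathbb Ma_i=b_i$ throughout. The construction of the conic in Section 4.2 now applies, with $m-1\ge1$ in place of $m$. ∎

## 6 BW filtering

We next ask when the energy can be a sum of squared divided differences,
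$$
E_w(\theta)=\sum_{r=1}^{n-m}w_r\,\theta[x_r,\ldots,x_{r+m}]^2,\qquad w_r>0.
$$
Whittaker (1923) proposed constant weights, while (1) uses $w_r=x_{r+m}-x_r$.

**Theorem 3.** *Let $n\ge4m$.*

*(a) For $m\ge3$, $E_w$ is an energy if and only if the design is Askey-Wilson and $w_r\propto x_{r+m}-x_r$.*

*(b) For $m=2$, $E_w$ is an energy if and only if the design is Poncelet for some $F$ with no $x^2t^2$ term, and $w_r\propto(x_{r+2}-x_r)\,\alpha(x_{r+1})$.*

*In particular, for every $m\ge2$, the weighted BW penalty (1) is an energy exactly on Askey-Wilson designs.*

**Remark 5.** Tibshirani (2020) supported the weights in (1) by comparison with the smoothing spline. Part (a) gives an independent reason for them: they are forced whenever any weights reproduce discrete splines. They do so, for example, on geometric grids and Chebyshev points.

## 7 Arbitrary designs

Since exact minimality is rare, we ask how far from minimal the interpolant can be. In the cubic case there is a bound with no condition on the design.

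**Theorem 4.** *Let $m=2$. For every design, every $T\subseteq I$, and every $y\in\mathbb R^n$, the penalty (1) satisfies*
$$
E(P_Ty)\le25\,\min\{E(\theta):\theta=y\text{ on }T\cup B\}.
$$

One might expect the same in every degree, with a constant depending on $m$. This is false.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there is an $m_0$ with the following property. For each $m\ge m_0$, there is a sequence $x_1<x_2<\cdots$ with all gaps in $[1-\epsilon,1+\epsilon]$, and a constant $c>0$, such that on its first $n$ points, for all large $n$,*
$$
\max_{T\subseteq I}\ \sup_{y:\,E(y)\le1}E(P_Ty)\ge cn.
$$

**Remark 6.** The proof shows that a high-order divided difference of a sinusoid depends only on the averaged position of the design points. A slow wave in the design thus displaces the interpolation sites relative to the knots. The resulting singularity resembles that of odd-degree cardinal spline interpolation midway between the knots.

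## 8 Discussion

The two descriptions of an odd-degree spline both survive discretization precisely on Poncelet designs. On other designs, cubic discrete splines remain nearly minimal, while those of high degree need not be. We have not optimized the constant in Theorem 4, and our proof of Theorem 5 does not give an explicit $m_0$. In particular, we do not know whether a design-free bound holds in degree five.

## A Proofs

### A.1 Proof of Theorem 3

Let $\mathbb D$ be the matrix with $(\mathbb D\theta)_r=\theta[x_r,\ldots,x_{r+m}]$, so that $E_w$ has matrix $\mathbb Q=\mathbb D^{\mathsf T}\mathrm{diag}(w)\mathbb D$. We have
$$
\mathbb Q_{r,r+m}=w_r\mathbb D_{rr}\mathbb D_{r,r+m}, \tag{10}
$$
and one of $r,r+m$ lies in $I$. By Lemma 2, at most one $w$, up to scale, gives an energy on a given design.

Let $\mathcal K=\{u\in\mathbb R^{n-m}:(\mathbb D^{\mathsf T}u)_i=0\text{ for }i\in I\}$. These equations form a recurrence of order $m$ with nonzero coefficients, so any $m$ consecutive entries determine $u\in\mathcal K$. For every $t$, the space $\mathcal K$ contains the vector
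$$
\zeta_r(t)=(x_{r+m}-x_r)\prod_{\ell=r+1}^{r+m-1}(x_\ell-t).
$$
Indeed, let $p_r$ be the polynomial of degree less than $m$ that interpolates $\theta$ at $x_r,\ldots,x_{r+m-1}$. Then $\zeta_r(t)(\mathbb D\theta)_r=(-1)^{m-1}(p_{r+1}(t)-p_r(t))$. The sum over $r$ telescopes, and depends only on $\theta_B$.

**Sufficiency in (a).** On an Askey-Wilson design we may take $\alpha=1$, so $\tau_i=1$ in (4). For sequences indexed by integers or half-integers, define $(\delta u)_s=(u_{s+1/2}-u_{s-1/2})/f_{2s}$. Then
$$
\theta[x_r,\ldots,x_{r+\ell}]=(\delta^\ell\theta)_{r+\ell/2}/(g_1\cdots g_\ell),\qquad w_r\propto f_{2r+m}.
$$
If $u$ vanishes on $B$, summing by parts $m$ times gives
$$
\sum_sf_{2s}(\delta^mu)_s(\delta^m\theta)_s=(-1)^m\sum_{i\in I}f_{2i}\,u_i\,(\delta^{2m}\theta)_i.
$$
So $\mathbb Q$ has the rows required by Lemma 2.

**Sufficiency in (b).** Here $\alpha(x)=\alpha_0+\alpha_1x$. By symmetry, the coefficient of $t$ in $F(x,t)$ is $\alpha_1x^2$ plus an affine function of $x$. Summing the roots of $F(x_i,\cdot)$ shows that $\alpha(x_i)(x_{i-1}+x_i+x_{i+1})$ is affine in $x_i$.

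For any cubic $p$, it follows that $w_r(\mathbb Dp)_r$ is $x_{r+2}-x_r$ times an affine function of $x_{r+1}$, and so this vector lies in $\mathcal K$. Row $i\in I$ of $\mathbb Q$ thus annihilates cubics. It is supported on $i-2,\ldots,i+2$ and has $\mathbb Q_{ii}>0$, so it is a positive multiple of $\mathbb A_{i\cdot}$.

**Necessity.** Suppose $E_w$ is an energy. The design is Poncelet by Theorem 1, and we scale $w$ so that (6) holds. Fix $j\in I$, and put $u_r=w_rc_j(\mathbb D\eta_j)_r$. Then $u\in\mathcal K$, because $\mathbb A\eta_j=0$. Both $u_r$ and $\zeta_r(x_j)$ vanish for $j-m<r<j$. By (10), (2) and (6),
$$
u_j=\frac{c_j\,\eta_j(x_{j+m})\,\lambda_j\mathbb A_{j,j+m}}{\mathbb D_{jj}}=\frac{(-1)^m}{\mathbb D_{jj}}=\zeta_j(x_j).
$$
Hence $u=\zeta(x_j)$. Since $|I|\ge2m$, Lemma 4 turns this into a polynomial identity in $t$:
$$
w_r\,R(\cdot,t)[x_r,\ldots,x_{r+m}]=\zeta_r(t),\qquad r=1,\ldots,n-m.
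$$
The right side has degree $m-1$. For $b\ge m$, the coefficient of $t^b$ in $R$ is therefore annihilated by $\mathbb D$, and so has degree less than $m$ in $x$. That is,
$$
R\text{ contains no monomial }x^at^b\text{ with }a,b\ge m. \tag{11}
$$
In particular, $R$ has total degree at most $3m-2$. For $m=2$, this says that $F$ has no $x^2t^2$ term, and uniqueness of $w$ completes (b).

Let $m\ge3$, and suppose every $F_r$ has total degree at least three. Then each has total degree exactly three, with leading form a multiple of $xt(x+t)$. The leading form of $R$ is then a nonzero multiple of $(x-t)(xt)^{m-1}(x+t)^{m-1}$. In this product $x^{2m-2}t^m$ has coefficient $m-2\ne0$, contradicting (11).

So some $F_r$ has total degree at most two. By (9),
$$
\log\frac{\tau_{j-r}\tau_{j+r}}{\tau_j^2}=\sum_{|s|<r}(r-|s|)\log\alpha(x_{j+s})
$$
is independent of $j$, for $r<j\le n-r$. If $\alpha$ were not constant, then, as it has degree at most two, the sequence $\alpha(x_2),\ldots,\alpha(x_{n-1})$ would have a strictly monotone run of length at least $(n-2)/2\ge2r$. Two consecutive sums would then differ. Thus $\alpha$ is constant, and uniqueness of $w$ completes (a). ∎

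### A.2 Proof of Theorem 4

As $P_Ty$ depends only on $y_{T\cup B}$, it suffices to show $E(P_Ty)\le25E(y)$. For $1<i<n$, put $\omega_i=x_{i+1}-x_{i-1}$ and $\bar x_i=x_{i-1}+x_i+x_{i+1}$. Write $(u,z)=\sum_i\omega_iu_iz_i$, with norm $\|\cdot\|$. Let $z_i$ and $z_i'$ be the divided differences of $P_Ty$ and $y$ at $x_{i-1},x_i,x_{i+1}$. We must prove $\|z\|\le5\|z'\|$.

The third divided differences of $P_Ty$ are $(z_{i+1}-z_i)/(\bar x_{i+1}-\bar x_i)$. So $z_i$ is affine in $\bar x_i$ between consecutive elements of $T'=T\cup\{2,n-1\}$. Let $u$ agree with $z$ on $T'$ and be affine in $x_i$ in between. With $e=P_Ty-y$, which vanishes on $T\cup B$, two summations by parts give
$$
(u,z-z')=\sum_{i\in I}\omega_i\,e_i\,u[x_{i-1},x_i,x_{i+1}]=0.
$$
We claim that
$$
\|u-z\|^2\le8(u,z). \tag{12}
$$
This gives $2\|u\|\|z\|\le\|u\|^2+\|z\|^2\le10(u,z')\le10\|u\|\|z'\|$, which proves the theorem (if $u=0$ then $z=0$).

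We prove (12) on each interval between consecutive $a<b$ in $T'$, assigning it half of each of the weights $\omega_a,\omega_b$. The unused halves at $2$ and $n-1$ only increase the right side. The case $b=a+1$ is trivial. Otherwise, rescale so that $x_a=0$ and $x_b=1$, and set
$$
p=x_{a+1},\qquad q=1-x_{b-1},\qquad p'=-x_{a-1},\qquad q'=x_{b+1}-1,\qquad d=p'+q'.
$$
Then $p+q\le1$ and $L=\bar x_b-\bar x_a=3-p-q+d$. Let $s_i=(\bar x_i-\bar x_a)/L$, so that
$$
u_i=(1-x_i)z_a+x_iz_b,\qquad z_i=(1-s_i)z_a+s_iz_b.
$$

The terms $\omega_ix_i$ and $\omega_ix_i\bar x_i$ are backward differences of $x_ix_{i+1}$ and $x_ix_{i+1}(x_i+x_{i+1})$. Summing over $a<i<b$ gives
$$
\sum\omega_ix_i=1-q,\qquad\sum\omega_ix_i(1-s_i)=\frac{(1-q)(1+q')}{L}.
$$
By these identities and their reflections, the interval contributes $Xz_a^2+Yz_b^2+Zz_az_b$ to $(u,z)$, where
$$
X=\frac{p+p'}2+(1-p)\Big(1-\frac{1+p'}L\Big),\qquad Z=\frac{(1-p)(1+p')+(1-q)(1+q')}{L},
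$$
and $Y$ is $X$ with $q,q'$ in place of $p,p'$. Since $L\ge2+p'$, we have $1-(1+p')/L\ge1/(2+p')\ge1/2-p'/4$. Hence
$$
X\ge\frac12+\frac{p'}4,\qquad Y\ge\frac12+\frac{q'}4,\qquad Z\le1-\frac1L\le\frac{2+d}{3+d}.
$$

As $x_i,s_i\in[0,1]$, we have $(x_i-s_i)^2\le x_i(1-s_i)+s_i(1-x_i)$. So the interval contributes at most $Z(z_a-z_b)^2$ to $\|u-z\|^2$. It remains to check that $(8X-Z)(8Y-Z)\ge25Z^2$, where both factors are positive. Using monotonicity in $Z$,
$$
(8X-Z)(8Y-Z)-25Z^2\ge(4-Z)(4-Z+2d)-25Z^2\ge\frac{20d+22d^2+6d^3}{(3+d)^2}\ge0.\qquad∎
$$

### A.3 Proof of Theorem 5

**Lemma 5.** *Let $x_j=j+\xi_j$, $j\in\mathbb Z$, be increasing, with $\xi$ periodic and of mean zero. Let $e_\omega(x)=e^{\mathrm i\omega x}$, where $0<|\omega|<\pi$. For fixed $j$, as $m\to\infty$,*
$$
(-1)^m(2m)!\;e_\omega[x_{j-m},\ldots,x_{j+m}]=(2\sin(\omega/2))^{2m}\big(e^{\mathrm i\omega j}+O(m^{-1/2})\big).
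$$

*Proof.* We may take $j=0$ and $\omega>0$. When $\xi=0$, the formula holds with no error term. Put $c=\cot(\omega/2)$. By residues, the divided difference equals
$$
\frac1{2\pi\mathrm i}\int_{\mathbb R-\mathrm icm}\frac{e^{\mathrm i\omega z}\,dz}{\prod_{|\ell|\le m}(z-x_\ell)}.
$$
Uniformly on this line, $\sum_\ell|z-\ell|^{-2}=O(1/m)$. Also $\sum_\ell\xi_\ell/(z-\ell)=O(1/m)$ by summation by parts, since $\xi$ has bounded partial sums. Thus $\prod(z-x_\ell)=(1+O(1/m))\prod(z-\ell)$.

Write $z=m(\sigma-\mathrm ic)$ and $H(\sigma)=\int_{-1}^1\log|\sigma-t-\mathrm ic|\,dt$. The integrand is bounded below and Lipschitz in $t$, uniformly in $\sigma$. Comparing with a Riemann sum gives $\prod|z-\ell|\ge C^{-1}m^{2m+1}e^{mH(\sigma)}$.

The function $H$ is smallest at zero, where $H(0)=c\omega-2-2\log\sin(\omega/2)$. As $e^{-H}$ is integrable, $\int e^{-mH}=O(e^{-mH(0)})$. Replacing $\xi$ by zero therefore changes the divided difference by
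$$
O\big(m^{-2m-1}e^{m(c\omega-H(0))}\big)=O\big(m^{-2m-1}e^{2m}\sin^{2m}(\omega/2)\big).
$$
Stirling's formula completes the proof. ∎

**The design.** Let $N=4r+1$, $S=\{1,\ldots,2r\}$, and
$$
x_j=j+s\sin(2\pi j/N),\quad 0\le s\le\pi,\qquad\qquad\phi(s)=\frac\pi N\sum_{j\in S}(x_j-j).
$$
As $r\to\infty$, the gaps tend uniformly to one and $\phi(\pi)\to\pi$. Fix $r$ so that all gaps lie in $[1-\epsilon,1+\epsilon]$ and $\cos\phi(\pi)<0$.

Let $\mathcal T$ be the $N$-dimensional space of real trigonometric polynomials of period $N$ and degree at most $2r$. Split $p\in\mathcal T$ as $p_-+p_0+p_+$, with frequencies below, equal to, and above $r$. These parts are orthogonal over the integers $1,\ldots,N$. Put $\mu_\ell=(2\sin(\pi\ell/N))^{2m}$. Obtain $\tilde p$ from $p$ by multiplying each component of frequency $\ell>r$ by $\mu_r/\mu_\ell$. Define $L_{m,s}:\mathcal T\to\mathbb R^N$ by
$$
(L_{m,s}p)_j=\begin{cases}\tilde p(x_j),&j\in S,\\(-1)^m(2m)!\,\mu_r^{-1}\,\tilde p[x_{j-m},\ldots,x_{j+m}],&2r<j\le N.\end{cases}
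$$
By Lemma 5, $L_{m,s}\to L_s$ as $m\to\infty$, where $(L_sp)_j$ equals $(p_-+p_0)(x_j)$ for $j\in S$, and $(p_0+p_+)(j)$ otherwise.

**The limiting determinant.** First, $L_0$ is invertible. If $L_0p=0$, then $(p_-+p_0)(p_0+p_+)$ vanishes at all integers, so $p_0=0$ by orthogonality. Then $p_-$ has $2r$ zeros in a period, so $p_-=0$. Finally, the values of $p_+$ on $1,\ldots,N$ are supported on $S$ and orthogonal to the trigonometric polynomials of degree at most $r$. These interpolate any values on $S$, so $p_+=0$.

Choose a nonzero $h\in\mathcal T$ with $h_-=0$ and $h(j)=0$ for $2r<j\le N$; these are $N-1$ linear conditions. Over the integers, $h$ is orthogonal to $\prod_{j\in S}\sin(\pi(x-j)/N)$. This product has degree $r$, and its top component is a nonzero multiple of $\cos(2\pi rx/N-\psi)$, where $\psi=\pi\sum_{j\in S}j/N$. Hence $h_0$ is a multiple of $\sin(2\pi rx/N-\psi)$.

Take a basis of $\mathcal T$ that begins with $2r-1$ functions of degree less than $r$, followed by $h$. In this basis $L_s$ is block triangular, and only its leading $2r\times2r$ block affects how the determinant depends on $s$. Writing $h_0$ as a sum of two exponentials splits the determinant of this block into two Vandermonde determinants in the numbers $e^{2\pi\mathrm ix_j/N}$. Adding them gives
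$$
\det L_s=C\cos\phi(s)\prod_{i,j\in S,\ i<j}\sin\frac{\pi(x_j-x_i)}N,
$$
with $C$ independent of $s$. We have $C\ne0$ because $L_0$ is invertible, and all the sines are positive. So $\det L_0$ and $\det L_\pi$ have opposite signs.

**Conclusion.** For all large $m$, the same is true of $\det L_{m,0}$ and $\det L_{m,\pi}$. By continuity, there are $s\in(0,\pi)$ and $p\ne0$ with $L_{m,s}p=0$. The periodic sequence $\nu_j=\tilde p(x_j)$ is nonzero, since $\tilde p$ has at most $4r$ zeros in a period. It vanishes on $S+N\mathbb Z$, and $(\mathbb A\nu)_j=0$ for all other $j$.

On $x_1,\ldots,x_n$, take $T=I\cap(S+N\mathbb Z)$. Let $y$ equal $\nu$ on $B$ and zero on $I$. Then $P_Ty=(\nu_1,\ldots,\nu_n)$ by Lemma 1, and $E(y)$ is bounded in $n$. The $m$th divided differences of $\nu$ are periodic. They are not all zero, because a nonzero sequence with infinitely many zeros is not a polynomial. Hence $E(P_Ty)$ grows linearly in $n$, and rescaling $y$ proves the theorem. ∎
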